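# On Moment Bounds of Polylogarithmic Order for Probabilistic Constraints with Sums of Independent Integer Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider joint probabilistic constraints with $s$ rows whose right hand side is a sum of independent vectors with bounded jumps, for example a multinomial or a multivariate Poisson vector. We show that mixed moments of order polylogarithmic in $s$ determine such a constraint among *all* distributions. The probability is determined to any fixed accuracy, after a shift of each row by polylogarithmically many jumps. If a further shift by a fixed fraction of $\sqrt{\ln s}$ standard deviations is allowed, order $O(\ln s)$ suffices, and this order is optimal. Some shift is unavoidable: two multivariate Poisson distributions can share all marginals of polylogarithmic order and still differ by a shift of order $\ln s/\ln\ln s$. The upper bounds follow from a high-dimensional normal approximation theorem which assumes no independence, only that finitely many Hermite moments are small in a factorization norm.

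## 1 Introduction

A joint probabilistic constraint depends on the whole distribution of the data, and that distribution is rarely available. Consider the problem

$$\min\ c^Tx\quad\text{subject to}\quad F(Tx)\ge p,\quad x\in\mathcal D, \tag{1.1}$$

where $F(z)=\mathbb P(\xi\le z)$ and $\xi$ has $s$ components. Suppose that we may use only the mixed moments of $\xi$ of total order at most $k$. These are equivalent to its mixed binomial moments, and they can be read off its $k$-dimensional marginals. The best bounds on $F$ are then

$$\underline F_k(z)=\inf\mathbb P(\xi'\le z),\qquad \overline F_k(z)=\sup\mathbb P(\xi'\le z), \tag{1.2}$$

where $\xi'$ ranges over all random vectors with these moments. How large must $k$ be for (1.2) to determine (1.1)?

Dentcheva, Prékopa and Ruszczyński [4, Section 6] used $k$-dimensional marginals, through the linear programs of [17], to bound the optimal value of (1.1) for integer $\xi$. They did not estimate the accuracy of their bounds. Multivariate discrete moment problems are studied in [15], and probabilistic constraints under moment information are surveyed in [13]. Some assumption on $\xi$ is needed: Linial and Nisan [14] showed that general 0–1 vectors require marginals of order $\sqrt s$.

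The closest positive results concern limited independence. Bazzi [1] proved that polylogarithmic independence nearly determines the probability of a DNF formula. Bounded independence suffices for one linear inequality [6]. For $s$ inequalities the order required in [7, 8] is polynomial in $s$. The generators of [9, 16] achieve a polylogarithmic dependence on $s$, but they have an additional block structure. Normal approximation with a polylogarithmic dependence on $s$ is known for independent sums [2]. It applies to $\xi$, but not to the competitors $\xi'$ in (1.2), which have no independence structure. Normal approximation from cumulant bounds is classical in fixed dimension [19].

Let $\xi$ be a sum of independent vectors whose jumps in row $i$ are bounded by $b_i$ (Definition 2.4), and let $\sigma_i^2=\operatorname{Var}\xi_i$. Put $L=\ln(3s/\varepsilon)$ and let $0<\delta\le\sqrt L$. We prove in Theorem 5.1 that

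$$F(z-h)-\varepsilon\le\underline F_k(z)\le\overline F_k(z)\le F(z+h)+\varepsilon,$$

with

$$k=O(L^2/\delta^2),\qquad h_i=\delta\sigma_i+O(L^7/\delta^6)\,b_i .$$

There is no condition on the covariance matrix or on the number of summands. This follows from Theorem 4.1, a normal approximation theorem whose hypotheses involve only the first $k$ moments. Section 6 shows that the order is optimal when $\delta$ is a small multiple of $\sqrt{\ln s}$, and that the term with $b_i$ cannot be dropped. Unlike the programs in [4], which evaluate the marginals only at the point $z$, our bounds use their moments.

The proof approximates each member of a partition by a polynomial, and then controls the polynomial through the single constraint attached to that member. This idea comes from Razborov's proof [18] of Bazzi's theorem. Hermite approximation of polyhedra appears in [12], and smoothing of the maximum in [2]. The main additional step is a transfer of such estimates to distributions whose moments are only approximately normal.

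Inequalities between vectors are coordinate-wise, $\mathbf 1=(1,\dots,1)$, and $[s]=\{1,\dots,s\}$. The letter $C$ denotes absolute constants, which may change from line to line. For a random element $V$ of a Euclidean space we write $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. We use standard facts on Hermite expansions from [11], and the inequalities of Jackson, Bernstein and Markov for polynomials from [5].

## 2 Hermite Moments

Let $X$ be a centered random vector in $\mathbb R^s$ with finite moments of order $k\ge2$ and covariance matrix $\Sigma$, where $\Sigma_{ii}\le1$. Let $G$ be centered normal with the same covariance matrix, which may be singular.

For $t\in[s]^l$ put $v_t=v_{t_1}\cdots v_{t_l}$ and $\partial_t=\partial_{t_1}\cdots\partial_{t_l}$. The Hermite polynomials $H_t$ are defined by

$$\exp\big(v^Tx-\tfrac12v^T\Sigma v\big)=\sum_{l\ge0}\frac1{l!}\sum_{t\in[s]^l}v_tH_t(x).$$

The *Hermite moments* of $X$ are the symmetric arrays $\omega^{(l)}=(\mathbb EH_t(X))_{t\in[s]^l}$. We have $\omega^{(0)}=1$ and $\omega^{(1)}=\omega^{(2)}=0$. We measure the others by the Hilbert space factorization norm of their flattenings.

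**Definition 2.1.** *A* unit family of order $a$ *is a collection $\alpha=(\alpha_t)_{t\in[s]^a}$ of vectors in the unit ball of a Euclidean space. For a symmetric array $\omega$ of order $l$, let $\|\omega\|$ be the least $M\ge0$ such that, whenever $a+a'=l$, there are unit families $\alpha,\alpha'$ of orders $a,a'$ with*

$$\omega_{(t,t')}=M\langle\alpha_t,\alpha'_{t'}\rangle\qquad\text{for all } t,t'.$$

**Remark 2.2.** Every entry of $\omega$ is bounded in absolute value by $\|\omega\|$. When $a=0$ or $a'=0$, the condition says only that the entries are bounded by $M$. The constants $M$ add under sums of arrays and multiply under tensor products, as one sees by taking direct sums and tensor products of the vectors.

For a unit family $\alpha$ of order $a$ and a smooth function $f$, define the vector-valued function

$$\partial_\alpha f=\frac1{a!}\sum_{t\in[s]^a}\alpha_t\,\partial_tf .$$

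**Lemma 2.3.** *Suppose that $\|\omega^{(l)}\|\le\eta^l$ for all $l\le k$. Then for every polynomial $Q$ of degree at most $k/2$,*

$$\mathbb EQ(X)^2=\sum_{a,a'}\eta^{a+a'}\,\mathbb E\langle\partial_\alpha Q(G),\partial_{\alpha'}Q(G)\rangle, \tag{2.1}$$

*where $\alpha,\alpha'$ are unit families of orders $a,a'$ depending on the pair $(a,a')$. The term $a=a'=0$ equals $\mathbb EQ(G)^2$. Consequently,*

$$\|Q(X)\|_2\le\sum_a\eta^a\sup_{\alpha\text{ of order }a}\|\partial_\alpha Q(G)\|_2 . \tag{2.2}$$

*Proof.* Every polynomial $P$ satisfies

$$P(x)=\sum_l\frac1{l!}\sum_{t\in[s]^l}\mathbb E[\partial_tP(G)]\,H_t(x).$$

Indeed, the identity holds for $e^{v^Tx}$, and we may compare coefficients in $v$. Take $P=Q^2$ and $x=X$. The Leibniz rule gives

$$\mathbb EQ(X)^2=\sum_{a,a'}\frac1{a!\,a'!}\sum_{t\in[s]^a,\ t'\in[s]^{a'}}\omega^{(a+a')}_{(t,t')}\,\mathbb E[\partial_tQ(G)\,\partial_{t'}Q(G)].$$

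Only terms with $a+a'\le k$ occur. Definition 2.1 yields (2.1), and the Cauchy–Schwarz inequality yields (2.2). □

**Definition 2.4.** *Let $b\in\mathbb R^s$ have positive components. A random vector is a* sum with jumps bounded by $b$ *if it is a finite sum of independent vectors $Y_j$, each of one of two kinds:*

*(i) $|Y_{ji}-\mathbb EY_{ji}|\le b_i$ for all $i$;*

*(ii) up to an additive constant, $Y_j=N_jy_j$, where $N_j$ is a Poisson variable and $y_j$ is a fixed vector with $|y_{ji}|\le b_i$ for all $i$.*

Multinomial vectors are sums with jumps bounded by $\mathbf 1$. So are multivariate Poisson vectors, that is, sums of vectors $N_jy_j$ with $y_j\in\{0,1\}^s$. The components of one summand may be arbitrarily dependent.

**Proposition 2.5.** *If $X$ is a sum with jumps bounded by $\gamma\mathbf 1$, and $8k\gamma^2\le1$, then*

$$\|\omega^{(l)}\|\le\big(15(\gamma k^2)^{1/3}\big)^l,\qquad l\le k.$$

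*Proof.* Let $\kappa^{(l)}$ be the array of joint cumulants of $X$ of order $l\ge3$. We first show that

$$\|\kappa^{(l)}\|\le2^l\,l!\,\gamma^{l-2}. \tag{2.3}$$

Center the summands. By the moment–cumulant formula, the summands of kind (i) contribute a combination of the arrays

$$\sum_j\mathbb E\prod_{q=1}^lY^{B(q)}_{j,t_q}. \tag{2.4}$$

There is one such array for each partition $\mathcal P$ of $[l]$, with coefficient $\pm(|\mathcal P|-1)!$. Here $B(q)$ is the block containing $q$, and different blocks carry independent copies of $Y_j$. The absolute values of the coefficients add up to at most the number of ordered partitions, which is at most $2^{l-1}l!$.

Split the product in (2.4) after $a$ factors, where $1\le a<l$. This writes (2.4) as an inner product in a direct sum of $L^2$ spaces. The first vector has squared norm at most

$$\gamma^{2a-2}\sum_j\mathbb EY_{j,t_1}^2\le\gamma^{2a-2}.$$

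The second has squared norm at most $\gamma^{2(l-a)-2}$. The factorization constant is therefore at most $\gamma^{l-2}$. This also bounds the entries, which covers $a=0$ and $a=l$. The summands of kind (ii) contribute the single array $\sum_j(\mathbb EN_j)\prod_qy_{j,t_q}$, which is treated in the same way. This proves (2.3).

The formal generating function of the Hermite moments is the exponential of the cumulant series with its quadratic term removed. Thus $\omega^{(l)}$ is the sum, over partitions of $[l]$ into blocks of size at least three, of tensor products of cumulants. By Remark 2.2 and the exponential formula, for every $x>0$,

$$\|\omega^{(l)}\|\le l!\,x^{-l}\exp\Big(\sum_{j\ge3}(2x)^j\gamma^{j-2}\Big).$$

Take $2x=(l/\gamma)^{1/3}$. Then $2x\gamma\le1/2$, so the exponent is at most $2l$. We obtain $\|\omega^{(l)}\|\le(2e^2(\gamma l^2)^{1/3})^l$, and $2e^2<15$. □

## 3 Polynomial Partitions of Unity

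In this section $m\ge1$ is an integer and $h$ is a scalar with $0<h\le\sqrt m$. Put

$$\beta=\frac mh,\qquad \tau=\frac{h^2}{2m},\qquad \rho=\sqrt{1-\tau},\qquad n=\Big\lceil\frac{16m^2}{h^2}\Big\rceil .$$

Then $\tau\le1/2$ and $16m\le n\le17m^2/h^2$.

Let $f$ be a smooth function on $\mathbb R^s$, possibly vector-valued, which is bounded together with each of its derivatives. Define

$$Uf(x)=\mathbb Ef(\rho x+\sqrt\tau\,G),\qquad \Pi_jf(x)=\sum_{l\le j}\frac{\rho^l}{l!}\sum_{t\in[s]^l}\mathbb E[\partial_tf(G)]\,H_t(x).$$

Differentiating the generating function of the $H_t$, we find that for $\alpha$ of order $a$,

$$\partial_\alpha\Pi_jf=\rho^a\,\Pi_{j-a}\,\partial_\alpha f. \tag{3.1}$$

The right side is zero if $a>j$.

The variable $\Pi_jf(G)$ is the orthogonal projection of $Uf(G)$ onto polynomials of degree at most $j$. The operator $U$ multiplies the component of degree $l$ by $\rho^l$. Hence, if $|f|\le1$,

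$$\|\Pi_jf(G)\|_2\le1,\qquad \|\Pi_jf(G)\|_4\le3^{j/2}, \tag{3.2}$$

$$\|(U-\Pi_j)f(G)\|_2\le\rho^j\le e^{-2m}\qquad\text{for } j\ge n/2. \tag{3.3}$$

The $L^4$ bound is Gaussian hypercontractivity. It passes to vector-valued polynomials because $\|V\|_4^2\le\sum_r\|V_r\|_4^2$.

For $y\in\mathbb R^s$ we introduce the smooth partition of unity

$$\pi_0(x)=\Big(1+\sum_{j=1}^se^{\beta(x_j-y_j)}\Big)^{-1},\qquad \pi_i(x)=e^{\beta(x_i-y_i)}\pi_0(x),\quad i\in[s].$$

The polynomials $P_i=\Pi_n\pi_i$ satisfy $P_0+P_1+\dots+P_s=1$ identically.

**Lemma 3.1.** *For every unit family $\alpha$ of order $a$ and every $i=0,\dots,s$ one has $|\partial_\alpha\pi_i|\le(2\beta)^a\pi_i$. If $a\ge1$, then also $|\partial_\alpha\pi_0|\le(2\beta)^a\pi_0(1-\pi_0)$.*

*Proof.* Let $\mu$ be a monomial of degree $r$ in $\pi_0,\dots,\pi_s$, in which $\pi_j$ has exponent $r_j$. Then

$$\partial_j\mu=\beta r_j\mu-\beta r\mu\pi_j.$$

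The absolute values of these terms, summed over $j\in[s]$, give at most $2\beta r\mu$. If we start from $\pi_i$, all monomials present before the $l$th differentiation have degree at most $l$. Therefore

$$\sum_{t\in[s]^a}|\partial_t\pi_i|\le a!\,(2\beta)^a\pi_i.$$

For $\pi_0$, the first differentiation produces the terms $-\beta\pi_0\pi_j$, of total absolute value $\beta\pi_0(1-\pi_0)$. The same argument then gives the second assertion. □

We also need polynomials of one variable which detect on which side of its threshold a coordinate lies.

**Lemma 3.2.** *There are absolute constants $c_0\in(0,1]$ and $K\ge20$ with the following property. Let $R=Km/h$ and $\zeta\in\mathbb R$. There is a polynomial $W$ of degree at most $Cm^2/h^2$ such that, with*

$$\overline W(x)=\max\{|W(x+w)|:\ w\in\mathbb C,\ |w|\le c_0h\},$$

*(i) $W(x)\ge1$ if $|x|\le R$ and $x\le\zeta$;*

*(ii) $\overline W(x)\le2^m$ if $|x|\le R$, and $\overline W(x)\le e^{-m}$ if in addition $x\ge\zeta+h$;*

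*(iii) $\|\overline W(G_i)1_{\{|G_i|>R\}}\|_4\le3^{-n/2}e^{-m}$ for all $i$.*

*Proof.* Consider the continuous function that equals $1$ to the left of $\zeta$, equals $0$ to the right of $\zeta+h$, and is linear in between. By Jackson's theorem, it can be approximated within $1/10$ on $[-2R,2R]$ by a polynomial of degree at most $n_0$, where $1\le n_0\le C_1R/h$.

Add $1/10$ to this polynomial and call the result $q$. On $[-2R,2R]$ we have $|q|\le6/5$. On the same interval, $q\ge1$ to the left of $\zeta$, and $|q|\le1/5$ to the right of $\zeta+h$.

Bernstein's inequality gives, for complex $v$,

$$|q(2Rv)|\le\tfrac65\,\big|v+\sqrt{v^2-1}\big|^{n_0},$$

where the branch of modulus at least one is taken. Note that $h\le R/20$. For $|w|\le h$ we obtain

$$|q(x+w)|\le\begin{cases}\tfrac65(1+Ch/R)^{n_0}\le C_2,&|x|\le R,\\[2pt] (3|x|/R)^{n_0},&|x|\ge R,\end{cases}$$

where $C_2$ does not depend on $K$. By Cauchy's estimates there is an absolute constant $c_0$ such that $|q(x+w)-q(x)|\le1/10$ whenever $|x|\le R$ and $|w|\le c_0h$. Since $3/10<1/e$, the polynomial $W=q^m$ satisfies (i) and (ii).

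Take $K=\max(20,64C_1)$. Then $mn_0\le C_1Km^2/h^2\le R^2/64$. Using $3v\le e^{2v^2}$ for $v\ge1$, we get

$$\mathbb E\big[\overline W(G_i)^4;\,|G_i|>R\big]\le\mathbb E\big[e^{G_i^2/8};\,|G_i|>R\big]\le\sqrt2\,e^{-R^2/8}.$$

Assertion (iii) follows, because $R^2/32\ge12m^2/h^2$, $3^{n/2}\le e^{10m^2/h^2}$ and $m^2/h^2\ge m$. □

For the rest of this section we make the following assumption.

**Assumption 3.3.** *The order $k$ is at least twice the sum of $n$ and the degree bound in Lemma 3.2. Moreover, $\|\omega^{(l)}\|\le\eta^l$ for all $l\le k$, where $\eta=\min(1/8,\,c_0/2)\,h/m$.*

In particular, $2\beta\eta\le1/4$ and $2\eta\le c_0h$.

**Lemma 3.4.** *Let $W$ be a polynomial from Lemma 3.2, or its reflection $x\mapsto W(-x)$. Let $i\in[s]$ and $j\in\{0,\dots,s\}$, and suppose that*

$$\overline W(x_i)\,U\pi_j(x)\le e^{-m}\qquad\text{whenever }|x_i|\le R. \tag{3.4}$$

*Then $\|W(X_i)P_j(X)\|_2\le Ce^{-m}$.*

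*Proof.* Apply (2.2) to $Q(x)=W(x_i)P_j(x)$. In a derivative of order $r+a$, the $r$ differentiations falling on $W$ can be chosen in $\binom{r+a}r$ ways. Their indices must all equal $i$. The remaining indices then range over a unit family of order $a$. Hence

$$\|Q(X)\|_2\le\sum_{r,a}\eta^{r+a}\sup_{\alpha\text{ of order }a}\Big\|\frac{W^{(r)}(G_i)}{r!}\,\partial_\alpha P_j(G)\Big\|_2 .$$

Cauchy's estimates give $\eta^r|W^{(r)}|/r!\le2^{-r}\overline W$. By (3.1) and Lemma 3.1,

$$\|Q(X)\|_2\le2\sum_{a=0}^n4^{-a}\sup_{|f|\le\pi_j}\big\|\overline W(G_i)\,\Pi_{n-a}f(G)\big\|_2 . \tag{3.5}$$

The event $|G_i|>R$ contributes at most $e^{-m}$ to each norm on the right. This follows from Hölder's inequality, (3.2) and Lemma 3.2(iii).

Now consider the event $|G_i|\le R$. If $a\le n/2$, we use

$$|\Pi_{n-a}f|\le U\pi_j+|(U-\Pi_{n-a})f|.$$

By (3.3) and (3.4), the contribution is at most $e^{-m}+2^me^{-2m}\le2e^{-m}$. If $a>n/2$, the contribution is at most $2^m$ by (3.2). The factors $4^{-a}$ of these latter terms add up to at most $2\cdot4^{-8m}$. Substitution into (3.5) completes the proof. □

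**Lemma 3.5.** *For $g=\pi_0$ and for $g=1-\pi_0$ one has*

$$\mathbb E\,(\Pi_ng(X))^2\le\mathbb E\min\{1,2g(G)\}+Ce^{-m}.$$

*Proof.* Apply (2.1) to $Q=\Pi_ng$. The term $a=a'=0$ is at most $\mathbb Eg(G)^2\le\mathbb Eg(G)$.

By (3.1) and Lemma 3.1, every other term is bounded in absolute value by

$$4^{-a-a'}\big|\mathbb E\langle\Pi_{n-a}f(G),\Pi_{n-a'}f'(G)\rangle\big|.$$

Here $|f|,|f'|\le1$, and at least one of $|f|,|f'|$ is bounded by $\psi=g(1-g)$.

By (3.2), the terms with $\max(a,a')>n/2$ add up to at most $Ce^{-m}$. In the remaining terms, (3.3) allows us to replace both operators by $U$, changing the expectation by at most $2e^{-2m}$. After this replacement,

$$|\mathbb E\langle Uf(G),Uf'(G)\rangle|\le\mathbb EU\psi(G)=\mathbb E\psi(G).$$

Since $\sum_{(a,a')\ne(0,0)}4^{-a-a'}=7/9$, the total is at most $\mathbb E(g+\psi)(G)+Ce^{-m}$. Finally, $g+\psi=1-(1-g)^2\le\min(1,2g)$. □

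## 4 Normal approximation from finitely many moments

**Theorem 4.1.** *There are absolute constants $C$ and $c_1>0$ with the following property. Let $\varepsilon\in(0,1)$, $L=\ln(3s/\varepsilon)$, $0<\delta\le\sqrt L$ and $k=\lceil CL^2/\delta^2\rceil$. Let $X$ be a centered random vector in $\mathbb R^s$ with variances at most one and finite moments of order $k$. Suppose that*

$$\|\omega^{(l)}\|\le(c_1\delta/L)^l,\qquad 3\le l\le k.$$

*If $G$ is centered normal with the same covariance matrix, then for all $z\in\mathbb R^s$,*

$$\mathbb P(G\le z-\delta\mathbf 1)-\varepsilon\le\mathbb P(X\le z)\le\mathbb P(G\le z+\delta\mathbf 1)+\varepsilon .$$

*Proof.* We use Section 3 with $h=\delta/9$ and $m=\lceil C_3L\rceil$, where $C_3\ge1$ is an absolute constant fixed at the end. Given $C_3$, we choose the constants of the theorem so that Assumption 3.3 holds. The constants in the estimates below do not depend on $C_3$.

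*Step 1: Tails.* The expansion used in the proof of Lemma 2.3 gives

$$\mathbb EX_i^{2m}\le\sum_l\binom{2m}l\eta^l\,\mathbb E|G_i|^{2m-l}=\mathbb E(|G_i|+\eta)^{2m}\le(3\sqrt m)^{2m}.$$

Since $R\ge20\sqrt m$, it follows that

$$\mathbb P\big(\max_i|X_i|>R\big)+\mathbb P\big(\max_i|G_i|>2\sqrt m\big)\le Cse^{-m}. \tag{4.1}$$

We have $1/\rho-1\le\tau$. Hence $|G_i/\rho-G_i|\le h$ whenever $|G_i|\le2\sqrt m$. As $\rho\ge1/\sqrt2$, the following implications hold on the event $\max_i|G_i|\le2\sqrt m$:

$$G\le\rho z+5h\mathbf 1\ \Rightarrow\ G\le z+9h\mathbf 1,\qquad G\le z-9h\mathbf 1\ \Rightarrow\ G\le\rho z-5h\mathbf 1. \tag{4.2}$$

*Step 2: The upper bound.* Take $y=\rho z+4h\mathbf 1$, and let $W_i$ be given by Lemma 3.2 with $\zeta=z_i$. Since $\pi_i(x)\le e^{\beta(x_i-y_i)}$ and $\beta^2\tau/2=m/4$,

$$U\pi_i(x)\le e^{\beta(\rho x_i-y_i)+m/4}\le e^{-2m}\qquad\text{if } x_i\le z_i+h.$$

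Together with Lemma 3.2(ii), this verifies (3.4) for $W_i$ and $j=i$.

Let $E=\{X\le z,\ \max_i|X_i|\le R\}$. On $E$ we have $W_i(X_i)\ge1$ for all $i$. The polynomials $P_i$ add up to one, so

$$1_E\le|P_0(X)|+\sum_{i=1}^s|W_i(X_i)P_i(X)|.$$

Lemma 3.4 gives $\sqrt{\mathbb P(E)}\le\|P_0(X)\|_2+Cse^{-m}$. Because $\mathbb P(E)\le1$, this implies

$$\mathbb P(E)\le\mathbb EP_0(X)^2+Cse^{-m}.$$

Outside the set $\{x\le y+h\mathbf 1\}$ we have $\pi_0\le e^{-m}$. Lemma 3.5 therefore yields

$$\mathbb P(E)\le\mathbb P(G\le\rho z+5h\mathbf 1)+Cse^{-m}.$$

By (4.1) and (4.2),

$$\mathbb P(X\le z)\le\mathbb P(G\le z+9h\mathbf 1)+Cse^{-m}.$$

*Step 3: The lower bound.* Now take $y=\rho z-4h\mathbf 1$. Let $W_i$ be the reflection of the polynomial given by Lemma 3.2 for $\zeta=-z_i$. Within $[-R,R]$ we then have $W_i\ge1$ to the right of $z_i$, and $\overline W_i\le e^{-m}$ to the left of $z_i-h$.

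Since $\pi_0(x)\le e^{-\beta(x_i-y_i)}$, we have $U\pi_0(x)\le e^{-2m}$ if $x_i\ge z_i-h$. Thus (3.4) holds for $W_i$ and $j=0$.

Let $E'=\{X\not\le z,\ \max_i|X_i|\le R\}$. On $E'$ at least one $W_i(X_i)$ is at least one, so

$$1_{E'}\le|1-P_0(X)|+\sum_{i=1}^s|W_i(X_i)P_0(X)|.$$

On the set $\{x\le y-h\mathbf 1\}$ we have $1-\pi_0\le se^{-m}$. Lemmas 3.4 and 3.5 give, as before,

$$\mathbb P(E')\le\mathbb P(G\not\le\rho z-5h\mathbf 1)+Cse^{-m}.$$

By (4.1) and (4.2),

$$\mathbb P(X\le z)\ge\mathbb P(G\le z-9h\mathbf 1)-Cse^{-m}.$$

It remains to choose $C_3$ so large that $Cse^{-m}\le\varepsilon$. □

## 5 Bounds via moments

We return to the bounds (1.2). In this section $\xi$ is a sum with jumps bounded by $b$, and $\sigma$ is the vector of its standard deviations. As before, $\varepsilon\in(0,1)$ and $L=\ln(3s/\varepsilon)$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, if $0<\delta\le\sqrt L$ and*

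$$k\ge CL^2/\delta^2,\qquad h=\delta\sigma+CL^7\delta^{-6}\,b,$$

*then for all $z\in\mathbb R^s$,*

$$F(z-h)-\varepsilon\le\underline F_k(z)\le\overline F_k(z)\le F(z+h)+\varepsilon. \tag{5.1}$$

*Proof.* The bounds only improve as $k$ increases, so we may work with the order $k$ of Theorem 4.1. Put

$$r=\sigma+C_4(L/\delta)^7b,\qquad X_i=(\xi_i-\mathbb E\xi_i)/r_i .$$

The vector $X$ has variances at most one. Its jumps are bounded by $\gamma\mathbf 1$, where $\gamma=C_4^{-1}(\delta/L)^7$. Since $k\le CL^2/\delta^2$,

$$\gamma k^2\le CC_4^{-1}(\delta/L)^3.$$

For a large absolute constant $C_4$ we have $8k\gamma^2\le1$, and Proposition 2.5 shows that $X$ satisfies the hypotheses of Theorem 4.1.

Those hypotheses involve only moments of order at most $k$. They therefore hold, after the same normalization, for every competitor $\xi'$ in (1.2). Let $\Phi$ be the normal distribution function with the mean and covariance matrix of $\xi$. For every competitor, including $\xi$ itself,

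$$\Phi(z-\delta r)-\varepsilon\le\mathbb P(\xi'\le z)\le\Phi(z+\delta r)+\varepsilon. \tag{5.2}$$

Apply (5.2) once to $\xi'$ and once to $\xi$, with $\delta/2$ and $\varepsilon/2$ in place of $\delta$ and $\varepsilon$. This changes $L$ by a factor of at most two and gives (5.1). □

For $\delta=\theta\sqrt L$ with $0<\theta\le1$, the order is $O(L/\theta^2)$ and the shift is $\theta\sqrt L\,\sigma+O(L^4/\theta^6)\,b$. At a higher order the standard deviations can be removed from the shift.

**Corollary 5.2.** *There is an absolute constant $C$ such that the following holds for $k\ge CL^3/\varepsilon^2$.*

*(i) Inequality (5.1) is valid with $h=CL^{10}\varepsilon^{-6}\,b$.*

*(ii) If $\sigma\ge CL^{21/2}\varepsilon^{-7}\,b$, then (5.1) is valid with $h=0$.*

*Proof.* Nazarov's inequality [3], applied to the standardized nonconstant coordinates, states that for $a\ge0$,

$$\Phi(z+a\sigma)-\Phi(z)\le a(\sqrt{2\ln s}+2)\le4a\sqrt L .$$

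Use (5.2) with error $\varepsilon/4$ and $\delta=\varepsilon/(32\sqrt L)$. Then $\delta r=\delta\sigma+Bb$, where $B\le CL^{10}\varepsilon^{-6}$. We obtain

$$\mathbb P(\xi'\le z)\le\Phi(z+\delta\sigma+Bb)+\frac\varepsilon4\le\Phi(z-\delta\sigma+Bb)+\frac\varepsilon2\le F(z+2Bb)+\varepsilon.$$

In case (ii) we have $Bb\le\delta\sigma$, and hence

$$\mathbb P(\xi'\le z)\le\Phi(z+2\delta\sigma)+\frac\varepsilon4\le\Phi(z-2\delta\sigma)+\frac{3\varepsilon}4\le F(z)+\varepsilon.$$

The lower bounds are obtained in the same way. □

**Remark 5.3.** Replacing the summands by $k$-wise independent vectors with the same individual distributions preserves the moments of order at most $k$. Consider $s$ linear inequalities in uniform random signs, and suppose that every coefficient is at most $\varepsilon^7/(CL^{21/2})$ times the Euclidean norm of its row in absolute value. By Corollary 5.2(ii), $O(L^3/\varepsilon^2)$-wise independence of the signs determines the probability of the system within $\varepsilon$.

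To translate these estimates into optimal values, define

$$v(p,h)=\inf\{c^Tx:\ x\in\mathcal D,\ F(Tx+h)\ge p\},\qquad d_p(u)=\inf\{u^Tz:\ F(z)\ge p\}.$$

The function $d_p$ is the probabilistic part of the dual functional in [4]. Let $v^{\rm low}$ and $d^{\rm low}(u)$ denote $v(p,0)$ and $d_p(u)$ with $F$ replaced by $\overline F_k$. Let $v^{\rm up}$ and $d^{\rm up}(u)$ denote the same quantities with $F$ replaced by $\underline F_k$.

**Corollary 5.4.** *Let $\varepsilon<\min(p,1-p)$, and let $k$ and $h$ be as in Theorem 5.1 or Corollary 5.2. Then*

$$v(p-\varepsilon,h)\le v^{\rm low}\le v(p,0)\le v^{\rm up}\le v(p+\varepsilon,-h),$$

*and for every $u\ge0$,*

$$d_{p-\varepsilon}(u)-u^Th\le d^{\rm low}(u)\le d_p(u)\le d^{\rm up}(u)\le d_{p+\varepsilon}(u)+u^Th .$$

*Proof.* By (5.1) and the inequalities $\underline F_k\le F\le\overline F_k$, the five feasible sets in each chain are nested. □

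All these statements remain true if the competitors in (1.2) are required to be integer-valued when $\xi$ is, or to have the same $k$-dimensional marginals as $\xi$. Either requirement only tightens the bounds. In Theorem 5.1 the dependence on $\varepsilon$ is polylogarithmic, so one may take $\varepsilon$ much smaller than $1-p$.

## 6 Lower bounds for the order and for the shift

We first show that a logarithmic number of moments is necessary, even when the variances are large.

**Proposition 6.1.** *Let $s$ be sufficiently large and $1\le k\le(\ln s)/36$. Let $\xi$ have independent Poisson components with a common mean $\lambda$, sufficiently large in terms of $s$. Then there is $z$ such that*

$$\overline F_k(z)=1,\qquad F\big(z+\tfrac12\sqrt{\ln s}\;\sigma\big)\le0.01 .$$

*Proof.* The Gauss quadrature rule with $k+1$ nodes for the standard normal distribution has positive weights, and its nodes lie in $[-2\sqrt k,2\sqrt k]$. Round the nodes to the grid $(\mathbb Z-\lambda)/\sqrt\lambda$. Choose new weights which reproduce the moments of orders $0,\dots,k$ of the standardized Poisson variable.

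These weights solve a Vandermonde system. As $\lambda\to\infty$ they converge to the original positive weights. For large $\lambda$ we thus obtain an integer random variable which has the first $k$ Poisson moments and does not exceed $\lambda+3\sqrt{k\lambda}$.

Taking $s$ independent copies shows that $\overline F_k(z)=1$ for $z=(\lambda+\frac12\sqrt{\lambda\ln s})\mathbf 1$. As $\lambda\to\infty$, the second quantity tends to $\mathbb P(N\le\sqrt{\ln s})^s$, where $N$ is standard normal. This tends to zero as $s\to\infty$. □

Thus, for $\varepsilon=1/2$ and $\delta=\frac14\sqrt{\ln s}$, the order in Theorem 5.1 is optimal up to a constant factor.

The shift proportional to $b$ is also necessary. This remains so when complete marginals are known, and even when the competitor is itself multivariate Poisson.

**Theorem 6.2.** *Let $k,M\ge1$ be integers and $s\ge(10^6k^4M)^M$. There are multivariate Poisson vectors $\xi,\xi'$ in $\mathbb Z_+^s$, with identical $k$-dimensional marginals and all variances equal to $1/200$, such that*

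$$\mathbb P(\xi=0)\ge0.99,$$

*while $\mathbb P(\xi'\le z)<0.01$ whenever at least half of the components of $z$ are smaller than $M$.*

*Proof.* Given a finite measure $\nu$ on $[0,1]$, take a Poisson process with intensity $\nu$. Let each of its points $x$ add one unit to each of the $s$ coordinates, independently and with probability $x$. The resulting vector is multivariate Poisson.

On a set $J$ of $k$ coordinates, a nonempty subset $S\subset J$ is the set hit by a point with intensity

$$\int x^{|S|}(1-x)^{k-|S|}\,d\nu.$$

The $k$-dimensional marginals therefore depend only on the integrals $\int q\,d\nu$ for $q$ in the space

$$V=\{q:\ \deg q\le k,\ q(0)=0\}.$$

Let $\xi$ correspond to $d\nu=dx/100$. Its variances equal $1/200$, and $\mathbb P(\xi=0)\ge e^{-0.01}\ge0.99$.

Markov's inequality gives $\max|q'|\le2k^2\max|q|$ on $[0,1]$. Hence $|q|\ge\frac12\max|q|$ on an interval of length $1/(4k^2)$, and so $\max|q|\le8k^2\int_0^1|q|\,dx$. Put $\theta=1/(80000k^4M)$. For $q\in V$ we obtain

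$$50M\,|q(\theta)|\le50M\cdot16k^4\theta\int_0^1|q|\,dx=\int|q|\,d\nu .$$

By the Hahn–Banach theorem, there is a measurable function $g$ with $|g|\le1$ such that $\int qg\,d\nu=50Mq(\theta)$ for all $q\in V$.

Let $\nu'$ be the measure $(1-g)\nu$ together with an atom of mass $50M$ at $\theta$. It is nonnegative and agrees with $\nu$ on $V$. The corresponding vector $\xi'$ therefore has the same $k$-dimensional marginals as $\xi$.

The number of points at $\theta$ is Poisson with mean $50M$. It is smaller than $M$ with probability at most $e^{-50M/8}<0.002$. Otherwise, fix $M$ of these points. Each coordinate is hit by all of them with probability $\theta^M$, independently of the other coordinates.

Since $s\theta^M\ge12$, the probability that this happens for none of at least $s/2$ prescribed coordinates is at most $e^{-6}<0.003$. This proves the last assertion. □

For $p\in[0.01,0.99]$, the value $d_p(\mathbf 1)$ equals $0$ for $\xi$ and is at least $sM/2$ for $\xi'$. If $k$ is polylogarithmic in $s$, one may take $M$ of order $\ln s/\ln\ln s$. If the shift is to stay bounded, $k$ must grow as a power of $s$.

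For unit jumps and a fixed $\varepsilon\le1/2$, the worst-case shift needed at a sufficiently high polylogarithmic order thus lies between constant multiples of $\ln s/\ln\ln s$ and $\ln^{10}s$. We have not determined the correct exponent.
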